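# Searching with comparative queries under a lying oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many comparative queries are needed to identify a symbol from an ordered $m$-ary alphabet when the oracle may lie $k$ times. We determine this number, for all $m\ge3$ and all $k$, up to an additive constant that depends on neither parameter. It is governed by a first-passage probability of the random walk with steps $+1$ and $-2$. With few lies, comparative queries meet the sphere-packing bound. With many lies, they exceed all of Berlekamp's lower bounds by an unbounded amount. We also treat an oracle that lies at random.

## I. Introduction

Identifying an unknown symbol through Yes/No queries gives an operational meaning to the loss functions of sequential prediction. With a truthful oracle, a symbol of probability $x$ costs about $\log(1/x)$ queries, which is the log-loss. For an oracle that may lie $k$ times, Samanta, Karamchandani and Nair [1] proposed the loss $\log(1/x)+k\log\log(1/x+c)$. It is based on the comparative strategies of Dagan, Filmus, Kane and Moran [2], whose upper and lower bounds differ by $O(k\log\log\log(1/x)+k\log k)$. Once $k$ grows, this gap can exceed the term attributed to the lies.

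The difficulty is already present for the uniform distribution, which is the Rényi–Ulam game with comparative queries (see the survey [3]). Rivest, Meyer, Kleitman, Winklmann and Spencer [4] solved a continuous version of this game and determined the discrete optimum up to an additive $O(k)$. Later strategies include those of Spencer [5] for one lie and of Muthukrishnan [6].

With unrestricted queries, the game is block coding with feedback. When a constant fraction of the answers may be false, Berlekamp [7], Schalkwijk [8] and Zigangirov [9] determined the leading term of the optimum. The strategies in [8], [9] descend from Horstein's median rule [10]. To our knowledge, no formula for the number of comparative queries has been given with an error independent of both $m$ and $k$.

We give such a formula. The lower bound uses the order on the alphabet: a comparative query can split only one of two disjoint intervals, and this forces the strong candidates to appear in clusters. The upper bound starts from the weight balancing of [4], [7], [10], and uses Schalkwijk's repetition rule and Gilbert–Moore codes [11] as a subroutine. Its new part is a rounding scheme that loses only a constant factor over the entire game.

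Finally, we apply the result to random lies of probability below $0.19$. There, comparative queries attain the three-term expansion known for optimal feedback codes [12].

## II. Problem Formulation

### A. General Model

The environment selects an outcome $y\in\{1,\dots,m\}$. The learner adaptively asks queries of the form "is $y\le a$?". Such a query divides the alphabet into a left part and a right part, one of which may be empty. The oracle answers L or R. Logarithms are to base 2 unless indicated otherwise, and

$$\varphi=\frac{1+\sqrt5}{2},\qquad \tau_0=\frac{1}{2\varphi^{2}}\approx0.191,\qquad \binom{d}{\le k}=\sum_{i\le k}\binom di .$$

### B. Worst-case lies

At most $k$ answers are false, and the oracle chooses them adaptively. We write $Q(m,k)$ for the least number of comparative queries that always identifies $y$. The sphere-packing bound [4], [7] states that

$$Q(m,k)\ge V(m,k):=\min\Big\{d:\ m\tbinom{d}{\le k}\le2^d\Big\}.$$

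### C. Stochastic lies

Each answer is false independently with probability $\theta$. We write $M(d,\epsilon)$ for the largest $m$ for which some strategy with $d$ comparative queries errs with probability at most $\epsilon$ on every outcome.

### D. Loss Function

A learner who predicts a distribution $p$ may wish to identify every outcome with $p(y)\ge x$ within a fixed query budget. There are at most $\lfloor1/x\rfloor$ such outcomes, and this number is attained. The least budget that suffices for every $p$ is therefore

$$f_k(x)=Q(\lfloor1/x\rfloor,k).$$

This is the fixed-budget counterpart of the loss in [1].

## III. Adversarial Setting

For $d>3k$, put $D=d-3k$ and

$$w_k(d)=\sum_{i=0}^{k}\frac{D}{D+3i}\binom{D+3i}{i}2^{-(D+3i)}. \tag{1}$$

By the hitting-time theorem, this is the probability that a walk with equally likely steps $+1$ and $-2$ rises by $D$ within $d$ steps.

**Theorem 1.** *Let $d^*(m,k)$ be the least $d>3k$ with $m\,w_k(d)\le1$. There is an absolute constant $C$ such that, for all $m\ge3$ and $k\ge0$,*

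$$|Q(m,k)-d^*(m,k)|\le C .$$

The proof occupies Sections VI-A to VI-G. The formula simplifies on either side of the lie fraction $\tau_0$.

**Corollary 1.** *Let $m\ge3$.*

1. *If $k\le(\tau_0-\eta)V(m,k)$ with $\eta>0$, then $Q(m,k)=V(m,k)+O_\eta(1)$.*
2. *If $k\ge(\log_\varphi m)/\sqrt5$, then $Q(m,k)=3k+\log_\varphi m+O(1)$.*

In the first case, restricting the learner to comparative queries costs only a bounded number of queries, even when a constant fraction of the answers are lies. Expanding $V$ shows that for small $x$ and $k^2\log\log(1/x)\le\log(1/x)$,

$$f_k(x)=\log\frac1x+k\log\log\frac1x-\log k!+O(1).$$

Thus the loss of [1] has the correct dependence on $x$ in this range. In the second case, each additional lie costs three queries, up to a bounded total error.

**Remark 1.** Berlekamp's translation bound [7] strengthens sphere packing to $m\binom{d-3i}{\le k-i}\le2^{d-3i}$ for all $0\le i\le k$. These conditions already hold at $d=3k+\log_\varphi m-\frac12\log_\varphi\log m+O(1)$ (Section VI-H). Hence they do not imply the lower bound in Theorem 1.

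Algorithm 1 outlines the strategy, whose rules are specified in Sections VI-D to VI-F. Symbols are grouped into blocks, and a block can pass through three stages: *closed*, *young* and *mature*.

> **Algorithm 1: Balanced search with blocks**
>
> Spread mass uniformly over the alphabet and divide the alphabet into closed blocks. Repeat $d^*(m,k)+O(1)$ times:
>
> 1. Find the cut at which both answers preserve the total mass. Call the block containing it the pivot.
> 2. If the pivot is closed, query at one of its ends.
> 3. If it is young, divide it in proportion to its mass, unless the cut is near an end.
> 4. If it is mature, divide it by the repetition rule.
> 5. Update the masses and the stage of the pivot.
>
> Output the only symbol contradicted by at most $k$ answers.

## IV. Stochastic Setting

Let $\Phi$ be the standard normal distribution function and $H$ the binary entropy.

**Theorem 2.** *Fix $0<\theta<\tau_0$ and $0<\epsilon<1$. Then*

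$$\log M(d,\epsilon)=d(1-H(\theta))-\sqrt{d\theta(1-\theta)}\,\log\frac{1-\theta}{\theta}\,\Phi^{-1}(1-\epsilon)+\frac12\log d+O(1).$$

The proof is in Section VI-I. This expansion is known for unrestricted queries [12]. The new assertion is that deterministic comparative strategies attain it.

## V. Concluding Remarks

We determined the cost of comparative search against $k$ lies up to an absolute constant. The constant produced by our proof is very large, and we have not tried to optimize it. Our results concern a budget fixed in advance. They do not settle, to the same precision, the variable-length game of [2] under a non-uniform distribution.

## VI. Proofs

### A. Heights and weights

Throughout, $C$ denotes absolute constants that may differ between occurrences. Fix $k$ and $d>3k$, and put $D=d-3k$. Time $t$ refers to the state after $t$ answers. Let $\ell_t(y)$ count the answers contradicting $y$, and call $y$ a *candidate* if $\ell_t(y)\le k$. The *height* of $y$ is

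$$h_t(y)=t-3\ell_t(y)-D=3(k-\ell_t(y))-(d-t), \tag{2}$$

and its *depth* is $-h_t(y)$. The height rises by 1 when an answer agrees with $y$, and falls by 2 otherwise.

Let $\sigma_j$ be the first time the walk with equally likely steps $+1,-2$ has risen by $j\ge0$, and put $w(j,r)=\mathbb P(\sigma_j\le r)$. For $r<0$, put $w(j,r)=0$ for every integer $j$. Thus $w_k(d)=w(D,d)$.

Since $\varphi+\varphi^{-2}=2$, there is a law $\mathbb P^*$ under which the two steps have probabilities $\varphi/2$ and $\varphi^{-2}/2=\tau_0$. Comparing the probabilities of individual paths gives

$$w(j,r)=\varphi^{-j}\,\mathbb P^*(\sigma_j\le r). \tag{3}$$

**Lemma 1.**

(a) *For $j\ge1$, we have $2w(j,r)=w(j-1,r-1)+w(j+2,r-1)$ and $\varphi\,w(j,r)\le w(j-1,r-1)\le2w(j,r)$.*

(b) *For $T>0$, we have $\mathbb P^*(\sigma_j>T)\le3j/T$.*

(c) *If $r\ge1$, $j\ge0$ and $N\le2^{\sqrt r}$, then $N\varphi^{-j}\le C\max\{Nw(j,r-1),\,r^{-2}\}$.*

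*Proof.* For (a), condition on the first step, and use (3) with $\sigma_j\ge\sigma_{j-1}+1$. For (b), Wald's identity gives $\mathbb E^*\sigma_j=j/(1-3\tau_0)\le3j$. For (c), if $6j\le r-1$ then $w(j,r-1)\ge\varphi^{-j}/2$ by (b) and (3). Otherwise $N\varphi^{-j}\le2^{\sqrt r}\varphi^{-(r-1)/6}\le Cr^{-2}$. ∎

In particular,

$$\varphi\,w_k(d+1)\le w_k(d)\le2w_k(d+1). \tag{4}$$

### B. Lower bound in Theorem 1

We use an observation of Berlekamp [7]: *if three candidates have $e_1,e_2,e_3$ unused lies, then at least $e_1+e_2+e_3$ more queries are needed.* Indeed, the oracle sides with the majority while all three are candidates. Once two remain and a query separates them, it contradicts one with the most unused lies. The sum $\sum_i(e_i+1)$ falls by at most 1 per query, and two candidates survive until it equals 1.

Fix a comparative strategy, extended arbitrarily to all answer strings of length at most $d$. Let $n$ be a power of two. An *$n$-position* is an answer string of length $t\le d$ together with a set $S$ of symbols, where $S$ is a union of at most $n$ disjoint intervals, each of constant depth in $[n/2,n]$. Its weight is $\sum_{y\in S}w(-h_t(y),d-t)$. Let $U_n$ be the largest weight of an $n$-position.

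**Lemma 2.** *There is an absolute power of two $n_0\ge32$ such that $U_{n/2}\ge(1-4/n)U_n$ for $n\ge n_0$.*

*Proof.* Write $U=U_n$. We may assume $U_{n/2}\le U$ and $U>0$. Start from an optimal $n$-position, restart the clock there, and answer by fair coin tosses until $d$ queries have been asked in total.

For $y\in S$, let $X_t(y)$ be the conditional probability, given the first $t$ tosses, that $y$ reaches depth 0 during this continuation. This is a nonnegative martingale. Write $X_t(I)=\sum_{y\in I}X_t(y)$, so that $X_0(S)=U$.

The first $t$ queries subdivide the intervals of $S$ into at most $n+t$ *pieces*, each of constant depth. A piece *arrives* at a time $t\le n^2$ if its depth equals $3n/8$ for the first time and at least $3n/8$ queries remain. List the arrivals $(t_i,I_i)$ in order of time. The $I_i$ are disjoint, and there are at most $2n^2$ of them.

Put $s=n/16$ and $Y_i=X_{t_i+s}(I_i)$. At time $t_i+s$, the interval $I_i$ consists of at most $s+1$ pieces with depths in $[5n/16,n/2]$. Hence

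$$Y_i\le U_{n/2}\le U. \tag{5}$$

By the martingale property, $\mathbb E\sum_iY_i$ is the expected number of symbols that arrive and then reach depth 0. For $j\le n$, (3) and Lemma 1(b) give $\mathbb P(\sigma_j\le\min\{r,n^2\})\ge(1-3/n)\mathbb P(\sigma_j\le r)$. Therefore

$$\mathbb E\sum_iY_i\ge(1-3/n)U. \tag{6}$$

We next show that one term dominates this sum. Suppose $I$ arrives at time $t$, and let $I'$ be another piece at time $t$ whose depth has not yet gone below $3n/8$. No symbol of $I\cup I'$ reaches depth 0 in the next $s$ steps.

Each query leaves at least one of $I,I'$ entirely on one side. By Lemma 1(a), the value of $X$ on that interval is multiplied by $1\pm\beta$ with $\beta\ge1/\varphi$. The square root of this factor has mean at most $(\sqrt\varphi+1/\varphi)/2<0.98^2$. For the other interval, the corresponding mean is at most 1. By Cauchy–Schwarz, $(X(I)X(I'))^{1/4}$ contracts in conditional expectation by a factor $0.98$ at each of these steps.

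For a nonnegative martingale $Z$, integrating the maximal inequality gives $\mathbb E\sup_uZ_u^{1/4}\le\frac43Z_0^{1/4}$. Conditionally on the first $t$ tosses, we thus have

$$\mathbb E\Big(X_{t+s}(I)\sup_{u\ge t+s}X_u(I')\Big)^{1/4}\le\tfrac43(0.98)^sX_t(S)^{1/2}.$$

For $i<i'$, the interval $I_{i'}$ lies in such a piece $I'$ at time $t_i$, and $Y_{i'}$ is at most the supremum above. There are at most $n^2$ times, $(2n^2)^2$ pairs of pieces at each time, and $2n^2$ choices of $i'$. Since $\mathbb EX_t(S)^{1/2}\le U^{1/2}$,

$$\mathbb E\sum_{i<i'}(Y_iY_{i'})^{1/4}\le11n^8(0.98)^sU^{1/2}.$$

By (5),

$$\sum_iY_i\le\max_iY_i+\sum_{i<i'}\min(Y_i,Y_{i'})\le U_{n/2}+U^{1/2}\sum_{i<i'}(Y_iY_{i'})^{1/4}.$$

Take expectations, use (6), and choose $n_0$ so that $11n^8(0.98)^{n/16}\le1/n$ for $n\ge n_0$. ∎

Now let $d=d^*(m,k)-4$. If $d\le3k$, the observation about three candidates gives $Q(m,k)\ge d$.

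Otherwise $mw_k(d)>\varphi^3>4$ by (4). The initial state is an $n$-position of this weight, where $n$ is the least power of two with $n\ge D$. Iterating Lemma 2 retains a fraction at least $1-8/n_0\ge3/4$ of the weight. So some $n$-position with $n\le n_0$, reached at a time $t$, has weight at least 3.

This position contains three symbols of positive weight, whose depths are at most $\min\{d-t,n_0\}$. By (2), they are candidates with $e_1+e_2+e_3\ge d-t-n_0$. The strategy thus needs at least $d-n_0$ queries, and

$$Q(m,k)\ge d^*(m,k)-4-n_0 .$$

### C. The repetition rule

This subsection puts Schalkwijk's rule [8] into the form we need. A *script* is an infinite word over $\{\mathrm L,\mathrm R\}$ whose first run is finite and whose other runs have length at most 2. Let $\lambda(\mathbf s)$ and $\rho(\mathbf s)$ be the numbers of leading L's and leading R's of $\mathbf s$.

After an answer, a script loses its first letter if that letter equals the answer. Otherwise, two more copies of its first letter are prepended.

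This update preserves the lexicographic order with $\mathrm L<\mathrm R$. That is clear for scripts with the same first letter. After the answer L, a script that began with R begins with RRR, while one that began with L does not. The answer R is symmetric.

**Lemma 3.** *Let $G$ be an interval of symbols with $\sum_{y\in G}\varphi^{h(y)}\le\Psi$, and let $J\ge0$ be an integer. There are scripts $\mathbf a_y<\mathbf s_y<\mathbf b_y<\mathbf a_{y+1}$, each with $J+1$ or $J+2$ leading L's, having the following property. Suppose every subsequent query puts each $y$ on the side named by the first letter of $\mathbf s_y$. Then, whenever*

$$h(y)>h^*:=\log_\varphi\Psi+J+5,$$

*the script $\mathbf a_y$ begins with L and $\mathbf b_y$ begins with R. In particular, at most one symbol of $G$ is above $h^*$ at any time.*

*Proof.* Generate a random word that starts with L and has independent runs of length 1 or 2, with probabilities $\varphi^{-1}$ and $\varphi^{-2}$. A prefix of length $j$ has probability at most $\varphi^{1-j}$. Represent the prefixes, in lexicographic order, by subintervals of $[0,1]$ with these probabilities as lengths.

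As in [11], give the symbols consecutive intervals of lengths $p_y=\varphi^{h(y)}/\Psi$. The prefix of length $\lceil\log_\varphi(1/p_y)\rceil+3$ covering the midpoint of the interval of $y$ lies inside that interval. Append R if this prefix ends in L, and prepend $\mathrm L^J$. The resulting words $v_y$ are prefix-free and increasing, and $h(y)+|v_y|\le h^*$. Set

$$\mathbf a_y=v_y(\mathrm{LLR})^\infty,\qquad\mathbf s_y=v_y(\mathrm{LR})^\infty,\qquad\mathbf b_y=v_y(\mathrm{LRR})^\infty.$$

Until the common word preceding the three tails is used up, its length plus $h(y)$ is constant. Hence $h(y)\le h^*$ up to and including that moment. From then on, consider

$$Z=h(y)-2\rho(\mathbf b_y)+(\lambda(\mathbf b_y)-1)^++3\rho(\mathbf s_y),$$

which starts at $h(y)\le h^*$. The tail of $\mathbf b_y$ has R-runs of length 2 and L-runs of length 1, and that of $\mathbf s_y$ has runs of length 1. So $Z$ changes as follows.

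| First letters of $\mathbf s_y,\mathbf b_y$ | Answer L | Answer R |
|---|---|---|
| L, L with $\lambda(\mathbf b_y)\ge2$ | $1-1$ | $-2+2$ |
| L, L with $\lambda(\mathbf b_y)=1$ | $\le1-4+3$ | $-2+2$ |
| L, R | $\le1-4+3$ | $-2+2$ |
| R, R | $-2-4+6$ | $1+2-3$ |

Thus $Z$ never increases, and $h(y)>h^*$ forces $\rho(\mathbf b_y)>0$. The mirror image of $Z$, formed with $\mathbf a_y$, starts at $h(y)-1$ and likewise forces $\lambda(\mathbf a_y)>0$. Since the scripts stay ordered, only one symbol can have both properties. ∎

Applying the lemma to the whole alphabet with $J=0$, and using (2), gives

$$Q(m,k)\le3k+\log_\varphi m+6. \tag{7}$$

### D. The mass process

We turn to the upper bound. Take $d=d^*(m,k)+6$, and then round $m$ up to a power of two. By (4), $mw(D,d)\le1/8$.

If $m<2^{\lfloor\sqrt d\rfloor}$, Lemma 1(c) gives $m\varphi^{-D}\le C$, and (7) completes the proof. We therefore assume $m\ge2^{\lfloor\sqrt d\rfloor}$.

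Define the strictly positive weights

$$\tilde w(j,r)=w(j,r)+w(D,d)\,\varphi^{D-j}.$$

By Lemma 1(a), whenever $j\ge1$ or $r<0$ there is $\beta(j,r)\in[1/\varphi,1)$ with

$$\tilde w(j-1,r-1)=(1+\beta)\tilde w(j,r),\qquad\tilde w(j+2,r-1)=(1-\beta)\tilde w(j,r).$$

Identify the symbol $y$ with $(y-1,y]$. The learner maintains a positive density $g_t$ on $(0,m]$, of total mass $W_t$, starting from $g_0=1/(4m)$. It also maintains a partition of the alphabet into intervals called *blocks*, each *closed* or *open*. Initially all blocks are closed and contain $2^{\lfloor\sqrt d\rfloor}$ symbols. The depth and the density are constant on each closed block.

The step from time $t$ to $t+1$ is as follows. Put $r=d-t$, and let $\eta_r=1/(16r^2)$ for $r\ge1$ and $\eta_r=0$ otherwise.

1. Let $\beta=\beta(j,r)$ on a closed block of depth $j$, and $\beta=1/\varphi$ on open blocks. The *cut* $q_t$ is the point with $\int_0^{q_t}\beta g_t=\int_{q_t}^m\beta g_t$. The *pivot* is the block containing it.
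2. The query puts the blocks before the pivot on the left and those after it on the right. A closed pivot goes entirely to the side of the cut containing at least half of it, with ties going left. Open pivots are divided as in Sections VI-E and VI-F.
3. Multiply the density by $1+\beta$ on the side of the cut named by the answer, and by $1-\beta$ on the other side. This preserves the total mass.
4. If the pivot is closed, add $2\eta_r$ to its mass and spread its mass uniformly. If its mass at time $t$ exceeded $\eta_r$, it is open from time $t+1$ on.
5. If $r\ge1$, halve the closed blocks when necessary, so that they contain $2^{\lfloor\sqrt{r-1}\rfloor}$ symbols.

The densities, cuts and blocks are defined for every answer string. They do not depend on how open pivots are divided. Since $\sum_r2\eta_r<1/4$,

$$W_t\text{ is nondecreasing},\qquad 1/4\le W_t\le1/2. \tag{8}$$

For $t\le d$, a closed block with $N$ symbols at depth $j$ has mass at least $N\tilde w(j,d-t)$. This holds initially, and step 3 preserves it for blocks other than the pivot. A pivot that stays closed at least doubles its mass, which also preserves it.

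Since $\tilde w(0,r)\ge1$ for $r\ge0$, (8) shows that closed blocks have depth at least 1 up to time $d$. Hence step 1 is well defined. Moreover, by (2), **a block that is closed at time $d$ contains no candidate.** If such a block later becomes an open pivot, we put it entirely on the left.

Next suppose a block $G$ with $N=2^{\lfloor\sqrt r\rfloor}$ symbols is opened in a step with $r\ge1$, and has new depth $j'$. If the answer agreed with its symbols, step 3 did not reduce its mass. Otherwise, step 3 multiplied its mass by at least $1-\beta$. In both cases its new mass $c$ is at least $\frac12N\tilde w(j',r-1)$. By step 4 and Lemma 1(c), at the time of opening

$$c\ge\frac1{8r^2}\qquad\text{and}\qquad\sum_{y\in G}\varphi^{h(y)}\le Cc. \tag{9}$$

Because $1/\varphi\le\beta<1$, the ratio of the masses on the two sides of the cut lies strictly between $1/\varphi$ and $\varphi$. Thus

$$\varphi^{-2}W_t<\text{mass on either side of }q_t<\varphi^{-1}W_t. \tag{10}$$

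Among the first $t$ answers, let $A_t=\#\mathrm L-2\,\#\mathrm R$ and $B_t=\#\mathrm R-2\,\#\mathrm L$. Over every time interval,

$$\Delta B\le-2\Delta A\qquad\text{and}\qquad\Delta A\le-2\Delta B. \tag{11}$$

Write $F_t(u)=\int_0^ug_t$. A cut at an endpoint of a block is regarded as lying on the pivot's side of that endpoint. Each statement below has a mirror image, which exchanges left with right and $A$ with $B$.

**Lemma 4.** *Let $u$ lie in the closure of a block that is open at time $t$. Suppose the cut is to the right of $u$ at times $t,\dots,t'-1$, where $t'>t$. Put $\Delta=A_{t'}-A_t$.*

(a) *$F_{t'}(u)\le\max\{\varphi^\Delta,2^\Delta\}F_t(u)$.*

(b) *If the cut is to the left of $u$ at time $t'$, then $\Delta\ge0$ and $2^\Delta F_t(u)>\varphi^{-2}W_t$.*

*Proof.* Step 4 does not act to the left of $u$ during this period. There, the density on open blocks is multiplied by $\varphi^\Delta$. On a closed block of depth $j$ it is multiplied by $\tilde w(j-\Delta,d-t')/\tilde w(j,d-t)$. Since $w$ is nondecreasing in its second argument and $t'-t\ge\Delta$, iterating Lemma 1(a) bounds this ratio by $\varphi^\Delta$ for $\Delta\le0$ and by $2^\Delta$ for $\Delta\ge0$. This proves (a).

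In (b), (8) and (10) give $F_{t'}(u)>\varphi^{-2}W_t>\varphi^{-1}F_t(u)$. By (a), the integer $\Delta$ cannot be negative, and the last claim follows. ∎

### E. Young blocks

Let $G$ be opened in a step with $r\ge1$. Write $c_t$ for its mass and $\Psi_t=\sum_{y\in G}\varphi^{h_t(y)}$. Put $\delta=2^{-22}$.

A *hit* is a time at which $G$ is open and is the pivot. The block becomes *mature* at the first hit at which the total mass to its left, or the total mass to its right, is at most $\delta$. Before that it is *young*. At a hit $t$, let $f_t$ be the fraction of $c_t$ lying on the side of the cut named by the answer.

**Lemma 5.** *There is $K=C\ln(r+1)\ge3$ such that, for every answer string, the sum of $f_t$ over the young hits is at most $K$.*

*Proof.* Fix $u\in G$ that never equals a cut. Divide the time since the opening into *stints*, the maximal periods during which the cut stays on one side of $u$. The mass *behind* $u$ is the total mass on the side of $u$ away from the cut. A stint starting at $t$ is *strong* if the mass behind $u$ is then at most $\varphi^{-2}W_t$.

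Let $\bar g_t(u)$ be the density at $u$ at the start of the current stint, multiplied by $\varphi$ if that stint is strong. By Lemma 4(b), the density at the start of the next stint is at least $\bar g_t(u)$. Hence $\bar g_t(u)$ and $\Gamma_t=\int_G\bar g_t$ are nondecreasing in $t$. By (9), $\Gamma_t\ge1/(8r^2)$.

At a young hit $t$, the mass behind $u$ exceeds $\delta$. At the start of the stint it was at most $1/2$. By Lemma 4(a), the factor $\varphi^\Delta$ by which the density at $u$ has changed during the stint is at least $2\delta$. Thus $\bar g_t(u)\le g_t(u)/\delta$, and

$$\Gamma_t\le c_t/\delta\le1/\delta. \tag{12}$$

Suppose the answer at this hit is L, the other case being symmetric. Let $I\subset G$ be the interval of mass $f_tc_t/20$ immediately to the left of $q_t$. For $u\in I$, the mass to the right of $u$ at time $t+1$ is at most

$$(\varphi^{-3}+\varphi/20)W_t<\varphi^{-2}W_t .$$

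By (10), the cut has crossed $u$, and a strong stint begins. Therefore

$$\bar g_{t+1}(u)-\bar g_t(u)\ge(\varphi-1)g_{t+1}(u)=g_t(u).$$

Integrating over $I$ and using (12) gives $\Gamma_{t+1}\ge(1+\delta f_t/20)\Gamma_t$. Since $1/(8r^2)\le\Gamma_t\le1/\delta$ at every young hit, the lemma follows. ∎

We can now specify the query at a young hit. Let $\xi$ be the fraction of $c_t$ to the left of the cut.

- If $\xi\le1/K$, put all of $G$ on the right.
- If $\xi\ge1-1/K$, put all of $G$ on the left.
- Otherwise, split $G$ so that the fraction of $\Psi_t$ on the left is as close to $\xi$ as possible.

Let $\hat f_t$ be the fraction of $\Psi_t$ that agrees with the answer. The ratio $\Psi_t/c_t$ changes only at hits, where it is multiplied by

$$\frac{\varphi^{-2}+(\varphi-\varphi^{-2})\hat f_t}{\varphi^{-2}+(\varphi-\varphi^{-2})f_t}\le1+\varphi^3(\hat f_t-f_t)^+ .$$

In the first two cases, $(\hat f_t-f_t)^+$ is at most $1/K$ and vanishes unless $f_t\ge1/2$. By Lemma 5, these terms sum to at most 2.

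The third case has $f_t\ge1/K$, so it occurs at most $K^2$ times. Heights within $G$ therefore differ by at most $3K^2$, and each such hit has $|\hat f_t-f_t|\le\varphi^{3K^2}/N$. Altogether,

$$\sum_t(\hat f_t-f_t)^+\le2+K^2\varphi^{3K^2}2^{-\lfloor\sqrt r\rfloor}.$$

The right side is bounded uniformly in $r$. By (8) and (9), there is an absolute constant $\Psi^*\ge1$ such that

$$\Psi_t\le\Psi^*\quad\text{while }G\text{ is young, and when it matures.} \tag{13}$$

### F. Mature blocks

Let $G$ mature at time $t_0$. By symmetry, assume that the mass to its left is at most $\delta$. Give its symbols the scripts of Lemma 3, with $\Psi=\Psi^*$ and $J=10$. Update these scripts after *every* subsequent answer. Whenever $G$ is the pivot, divide it according to the first letters of the $\mathbf s_y$. We must show that the queries also respect the scripts when $G$ is not the pivot.

If the pivot is not to the left of $G$ at time $t$, define the *left margin* $\mu_t$ as follows. It is the infimum of $A_{t'}-A_t$ over all continuations of the answer string, where $t'$ is the first later time at which the pivot is to the left of $G$. An empty infimum is $+\infty$. Define the right margin $\mu'_t$ symmetrically, using $B$.

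By Lemma 4(b) and the definition, if the pivot is not to the left of $G$ during $[t,t']$, then

$$\mu_t\ge0,\qquad\mu_{t'}\ge\mu_t-(A_{t'}-A_t). \tag{14}$$

Lemma 4(b) also gives $\mu_{t_0}\ge\log(\varphi^{-2}/(4\delta))>18$.

**Lemma 6.** *Suppose $G$ is the pivot at time $t$ and $\max\{\mu_t,\mu'_t\}\ge2$. If the pivot is never to the left of $G$ during $[t,t']$, and is to its right at $t'$, then $A_{t'}\le A_t+6$.*

*Proof.* We first show that $c_t\ge\varphi^{-5}W_t$. Suppose $\mu_t\ge2$, the other case being symmetric. After an answer L, the pivot would not be to the left of $G$. By (10), the mass in and to the right of $G$ would then exceed $\varphi^{-2}W_t$. That mass would be at most $\varphi c_t+\varphi^{-3}W_t$, which gives the claim.

Next we show, by downward induction on $s\in[t,t']$, that

$$c_{t'}\ge\varphi^{A_{t'}-A_s}c_s .$$

If the pivot at time $s$ is to the right of $G$, or the answer is R, then $c_{s+1}\ge\varphi^{A_{s+1}-A_s}c_s$, and we apply the hypothesis at $s+1$.

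Otherwise $G$ is the pivot and the answer is L, so $B_{s+1}=B_s-2$. Let $s_1\le t'$ be the next time the pivot is to the right of $G$. The mirror image of Lemma 4(b), at the right endpoint of $G$, gives $B_{s_1}\ge B_s$. Since $B$ rises by unit steps, $B_{s'}=B_s$ for some $s'\in(s,s_1]$. Then $A_{s'}\le A_s$ by (11). By Lemma 4(a), neither of the masses on the two sides of $G$ is larger at $s'$ than at $s$. Hence $c_{s'}\ge c_s\ge\varphi^{A_{s'}-A_s}c_s$, and we apply the hypothesis at $s'$.

Combining the two claims with (8) gives $\varphi^{A_{t'}-A_t-5}\le2$, so $A_{t'}-A_t\le6$. ∎

Let $\mathbf a$ and $\mathbf b$ be the smallest and largest of all the scripts attached to $G$.

**Lemma 7.** *The following hold at all times from $t_0$ on.*

(L) *If $\mathbf a$ begins with L, the pivot is not to the left of $G$, and $\mu\ge\lambda(\mathbf a)+6$.*

(R) *If $\mathbf b$ begins with R, the pivot is not to the right of $G$, and $\mu'\ge\rho(\mathbf b)+6$.*

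*Proof.* We use induction on time. At $t_0$, (L) holds because $\lambda(\mathbf a)\le12$, and (R) is vacuous.

Suppose $\mathbf a$ begins with L. Then $\mu\ge2$, so the pivot is not to the left of $G$ after the next answer. That answer changes $\lambda(\mathbf a)$ by $-\Delta A$, so (14) preserves $\mu\ge\lambda(\mathbf a)+6$. This includes the case in which $\lambda(\mathbf a)$ becomes 0. The same argument applies to (R).

It remains to treat the times at which the hypothesis of (L) or (R) becomes true. The new leading run then has length at most 2, so a margin of 8 suffices.

*The first time $t'$ at which $\mathbf b$ begins with R.* Here $A_{t'}\ge A_{t_0}+11$. By (L), the pivot was never to the left of $G$ during $[t_0,t')$. By Lemma 6, $A\le A_{t_0}+6$ at every time in $[t_0,t']$ at which the pivot is to the right of $G$. So there is $s\le t'$ with $A_s\le A_{t_0}+7$ such that the pivot is not to the right of $G$ during $[s,t']$. By (11) and the mirror image of (14),

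$$\mu'_{t'}\ge B_s-B_{t'}\ge2(A_{t'}-A_s)\ge8.$$

*All other such times.* By symmetry, suppose $\mathbf a$ begins with L at times $t-1$ and $t'$, and with R during $[t,t')$. We have shown that the pivot is not to the left of $G$ at $t$ and that $\mu_t\ge6$. Also $B_{t'}\ge B_t+1$.

If the pivot is never to the left of $G$ during $[t,t']$, then (11) and (14) give $\mu_{t'}\ge8$.

Otherwise, let $t_1$ and $t_2$ be the first and last times in $[t,t']$ at which it is to the left. During $[t,t')$, the script $\mathbf b$ also begins with R. By (R), the pivot is then not to the right of $G$, and $\mu'\ge2$. In particular, $G$ is the pivot at time $t_1-1$.

Since $\mu_t\ge6$, we have $A_{t_1-1}\ge A_t+5$, and hence $B_{t_1-1}\le B_t-10$. The mirror image of Lemma 6 gives $B_{t_2}\le B_t-4$. Thus $t_2<t'$ and $B_{t'}-B_{t_2+1}\ge4$. Applying (11) and (14) on $[t_2+1,t']$ gives $\mu_{t'}\ge8$. ∎

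### G. Completion of the proof of Theorem 1

Let $G$ be mature. By Lemma 7, all its scripts begin with R when the pivot is to its left, and with L when the pivot is to its right. So every query respects the scripts, and Lemma 3 applies with $h^*=\log_\varphi\Psi^*+15$.

If a symbol of $G$ has height above $h^*$, it is the only such symbol in $G$. Moreover, $\mathbf a$ then begins with L and $\mathbf b$ with R, so $G$ is the pivot by Lemma 7.

Stop at time $d+\lfloor h^*\rfloor+1$. By (2), every candidate then has height above $h^*$. A candidate cannot belong to a block that was closed at time $d$. By (13), it cannot belong to a young block. It therefore belongs to a mature block, which must be the pivot, and it is the only candidate there.

Hence $Q(m,k)\le d+h^*+1$. Together with Section VI-B, this proves Theorem 1. ∎

### H. Proofs of Corollary 1 and Remark 1

Put $a_i=\binom{D+3i}{i}2^{-(D+3i)}$. For $1\le i\le k$, write $n=D+3i$ and $x=i/n\le k/d$. Then

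$$\frac{a_i}{a_{i-1}}=\frac{n(n-1)(n-2)}{8i(n-i)(n-i-1)}\ge\frac{(1-1/n)^2}{8x(1-x)^2}.$$

The function $8x(1-x)^2$ increases on $[0,\tau_0]$ and equals 1 at $\tau_0$. If $k/d\le\tau_0-\eta$ and $d$ is large, the $a_i$ therefore grow geometrically, and (1) gives

$$w_k(d)\le C_\eta2^{-d}\binom dk. \tag{15}$$

Enlarging $C_\eta$ covers the finitely many remaining pairs $(d,k)$. Taking $d=V(m,k)$ and using (4) gives $d^*\le V+O_\eta(1)$. Since $Q\ge V$, part 1 follows from Theorem 1.

For part 2, note that under $\mathbb P^*$ the time $\sigma_D$ is a sum of $D$ independent copies of $\sigma_1$. These have finite positive variance and mean $1/(1-3\tau_0)=1+3/\sqrt5$. If $1\le D\le\log_\varphi m$, the hypothesis on $k$ gives $D+3k\ge\mathbb E^*\sigma_D$.

The probability $\mathbb P^*(\sigma_D\le\mathbb E^*\sigma_D)$ is positive for each $D$ and tends to $1/2$ by the central limit theorem. Hence (3) gives $w_k(D+3k)\ge\varphi^{-D}/C$, so $d^*\ge3k+\log_\varphi m-O(1)$. Theorem 1 and (7) prove part 2.

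For Remark 1, the largest atom of $\mathrm{Bin}(n,\tau_0)$ is $O(n^{-1/2})$. So for every $i\ge0$,

$$2^{-(D+3i)}\binom{D+3i}{\le i}\le2a_i=2\varphi^{-D}\,\mathbb P\big(\mathrm{Bin}(D+3i,\tau_0)=i\big)\le C\varphi^{-D}D^{-1/2}.$$

All the translation conditions thus hold once $\varphi^D\sqrt D\ge Cm$. ∎

### I. Proof of Theorem 2

Let $k$ be the least integer with $\mathbb P(\mathrm{Bin}(d,\theta)\le k)\ge1-\epsilon$. By the Berry–Esseen theorem,

$$k=\theta d+\sqrt{d\theta(1-\theta)}\,\Phi^{-1}(1-\epsilon)+O(1).$$

By Stirling's formula, both $d-\log\binom dk$ and $d-\log\binom d{\le k-1}$ equal the right side of Theorem 2.

For achievability, take the constant $C$ of Theorem 1 to be an integer, and put $m=\lfloor1/w_k(d-C)\rfloor$. For large $d$, Theorem 1 gives a strategy with $d$ comparative queries that tolerates $k$ lies. It errs with probability at most $\epsilon$ on every outcome. Since $k/d\to\theta<\tau_0$, (4) and (15) give $\log m\ge d-\log\binom dk-O(1)$.

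The converse is the usual sphere-packing argument, and it allows arbitrary Yes/No queries. For a deterministic strategy, exactly $m\binom dj$ pairs of an outcome and an answer string involve $j$ lies. The learner is correct on at most $2^d$ pairs, and pairs with fewer lies are more probable.

If $m\binom d{\le k-1}\ge2^d$, the average success probability is therefore at most $\mathbb P(\mathrm{Bin}(d,\theta)\le k-1)<1-\epsilon$. Averaging extends this to randomized strategies. Hence $\log M(d,\epsilon)\le d-\log\binom d{\le k-1}$, which proves Theorem 2. ∎
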